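# A Short Proof of the Persistency Theorem for Given Marginal Distributions

Claude

*Autonomous unpublished manuscript*

Take an integer program with bounded nonnegative variables and a random linear objective, of which only the marginal distributions are known. Natarajan, Song, and Teo (2009) showed that one concave maximization problem gives both the largest expected optimal value and the corresponding marginal distributions of the optimal solution, called the persistence values. We give a short, self-contained proof that uses neither Lagrangian duality nor optimal transport. Once each variable is counted one unit at a time, concavity is immediate and the upper bound follows from the fact that a number is at most its positive part. One explicit formula attains the bound. We prove the value formula for all marginals with finite means. We prove the persistence statement for continuous marginals with finite means, without assuming that ties have probability zero.

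*Key words*: persistency; integer programming; given marginals; quantile functions

## 1. Introduction

Let the objective vector $\tilde{\mathbf c}$ of an integer program be random, and write the optimal value as

$$Z(\tilde{\mathbf c})=\max\{\tilde{\mathbf c}'\mathbf x:\ \mathbf x\in\mathscr X\}.\tag{1}$$

For $i\in\mathscr N=\{1,\dots,n\}$, the variable $x_i$ ranges over a set $\mathscr X_i=\{\alpha_i,\dots,\beta_i\}$ of nonnegative integers. The feasible region $\mathscr X$ is any nonempty subset of $\prod_i\mathscr X_i$, for example one defined by $\mathbf A\mathbf x\le\mathbf b$. A distribution $\theta$ of $\tilde{\mathbf c}$ determines the expected value $E_\theta(Z(\tilde{\mathbf c}))$. If the optimal solution $\mathbf x^*(\tilde{\mathbf c})$ is almost surely unique, it also determines the *persistence values* $P_\theta(x_i^*(\tilde{\mathbf c})=k)$.

Natarajan et al. (2009, Theorem 1) prescribe a density for each coefficient and choose the joint distribution that maximizes the expected value. They show that both quantities can then be read from a finite-dimensional concave program. This paper gives a simpler proof of their theorem, under the finite-mean condition that they leave implicit. The whole proof is in §3.1.

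## 2. Problem Formulation

In the marginal distribution model (MDM), $\Theta$ is the set of joint distributions under which each $\tilde c_i$ has a given distribution function $F_i$. The problem is to find

$$Z^*=\max_{\theta\in\Theta}E_\theta(Z(\tilde{\mathbf c})),\tag{2}$$

and a distribution that attains the maximum is called *extremal*. Unless stated otherwise, every $F_i$ has a finite mean.

For $0<t<1$, let $F_i^{-1}(t)=\inf\{c:F_i(c)\ge t\}$. This function is nondecreasing, and it is strictly increasing if $F_i$ is continuous. If $\tilde u$ is uniform on $(0,1)$, then $F_i^{-1}(\tilde u)$ has distribution $F_i$. These are the only facts about quantiles used in §3.1.

Let $\mathbb I$ denote the indicator function, and let $\mathscr Y$ be the set of binary expansions $(\mathbb I(x_i=k))_{i\in\mathscr N,\,k\in\mathscr X_i}$ of the points $\mathbf x\in\mathscr X$. A convex combination of such expansions is an expectation. The convex hull $CH(\mathscr Y)$ therefore consists exactly of the *marginal vectors*

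$$\mathbf y=(y_{ik}),\qquad y_{ik}=P(\tilde x_i=k),$$

of random points $\tilde{\mathbf x}\in\mathscr X$. We write $Y_{ik}=\sum_{j\le k}y_{ij}$, so that $Y_{ik}=0$ for $k<\alpha_i$ and $Y_{i\beta_i}=1$.

Problem (2) goes back to Meilijson and Nadas (1979) and Weiss (1986), who treated project and network problems. For general integer variables, Natarajan et al. (2009) bound (2) by a linear program over conditional probability functions, which they solve with Lagrange multipliers. They attain the bound with a mixture of truncated densities. Chen et al. (2022) extend the result to arbitrary marginals by optimal transport, and theirs is the shortest earlier route known to us. In outline, it fixes the distribution of the solution, applies the optimality of monotone couplings in each coordinate, and joins the resulting couplings. (This outline is from memory, and our comparison is with the method rather than with their text.)

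The present proof is simpler in three respects. First, both earlier routes solve a subproblem in each coordinate, namely how best to match a coefficient with a variable that takes many values. We bound each unit of the variable separately, in one line, and need neither the existence of multipliers nor a transport theorem. Second, the same splitting into units displays the objective as a sum of concave functions of one variable. Concavity and uniqueness of the maximizer then need no further work. Third, the extremal distribution is a single formula in one auxiliary uniform variable, so there are no densities to normalize and no couplings to join.

The individual devices are classical, and our contribution is their arrangement into this proof. Splitting into units and bounding each unit are instances of the layer cake representation and the bathtub principle, which are standard tools for rearrangement inequalities (Lieb and Loss 2001). The positive-part bound is the one used by Meilijson and Nadas (1979), as explained in Meilijson (2026, §3.5). It also underlies conditional value-at-risk (Rockafellar and Uryasev 2000), and for 0-1 variables it gives the ex ante relaxation of mechanism design (cf. Alaei 2014). The partial sums $Y_{ik}$ and the idea of drawing the solution before the coefficients are already in Natarajan et al. (2009). We carry out that idea with the distributional transform (Rüschendorf 2009). Uniqueness of the persistence values is known for discrete choice; see Ruan et al. (2022, Lemma 1) and the sources cited there. None of these results is assumed below.

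## 3. Main Results

### 3.1. Marginal Distribution Model

For $0\le u\le 1$, let $G_i(u)=\int_u^1F_i^{-1}(t)\,dt$. The objective function of Natarajan et al. (2009) is

$$\Phi(\mathbf y)=\sum_{i\in\mathscr N}\sum_{k\in\mathscr X_i}k\int_{Y_{i,k-1}}^{Y_{ik}}F_i^{-1}(t)\,dt=\sum_{i\in\mathscr N}\sum_{k=1}^{\beta_i}G_i(Y_{i,k-1}).\tag{3}$$

The two expressions agree because each counts the interval $(Y_{i,j-1},Y_{ij})$ exactly $j$ times. Since $F_i^{-1}$ is integrable and nondecreasing, $G_i$ is continuous and concave. Hence $\Phi$ is concave and attains its maximum on the polytope $CH(\mathscr Y)$. If every $F_i$ is continuous, then every $G_i$ is strictly concave. The partial sums in (3) determine $\mathbf y$, so in that case the maximizer is unique.

Now let $\tilde{\mathbf c}$ have marginals $F_i$, and let $\tilde{\mathbf x}\in\mathscr X$ be any random point on the same probability space, with marginal vector $\mathbf y$. Fix $i$ and $k$, and put $u=Y_{i,k-1}$, so that $P(\tilde x_i\ge k)=1-u$. If $0<u<1$, then with $\tau=F_i^{-1}(u)$,

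$$E\big((\tilde c_i-\tau)\,\mathbb I(\tilde x_i\ge k)\big)\le E\big((\tilde c_i-\tau)^+\big)=\int_u^1\big(F_i^{-1}(t)-\tau\big)\,dt.\tag{4}$$

Adding $\tau(1-u)$ to both sides gives $E(\tilde c_i\,\mathbb I(\tilde x_i\ge k))\le G_i(u)$. For $u=0$ or $u=1$, this last inequality holds trivially, with equality. Because $\tilde x_i=\sum_{k=1}^{\beta_i}\mathbb I(\tilde x_i\ge k)$, summing over $i$ and $k$ and using (3) yields

$$E(\tilde{\mathbf c}'\tilde{\mathbf x})\le\Phi(\mathbf y).\tag{5}$$

It remains to attain this bound.

**Theorem 1 (Natarajan et al. 2009).** *Under the MDM with finite means, the maximum in (2) is attained and equals the value of a concave maximization problem:*

$$Z^*=\max\left\{\sum_{i\in\mathscr N}\sum_{k\in\mathscr X_i}k\int_{\sum_{j\le k-1}y_{ij}}^{\sum_{j\le k}y_{ij}}F_i^{-1}(t)\,dt:\ \mathbf y\in CH(\mathscr Y)\right\}.\tag{6}$$

*Suppose also that every $F_i$ is continuous. Then (6) has a unique maximizer $\mathbf y^*$. Under every extremal distribution $\theta^*$, the optimal solution of (1) is almost surely unique, and*

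$$P_{\theta^*}(x_i^*(\tilde{\mathbf c})=k)=y_{ik}^*\qquad\forall\,k\in\mathscr X_i\ \ \forall\,i\in\mathscr N.$$

**Proof.** Let $\mathbf y^*$ maximize $\Phi$. Draw $\tilde{\mathbf x}\in\mathscr X$ with marginal vector $\mathbf y^*$ and an independent uniform variable $\tilde v$ on $(0,1)$. Set

$$\tilde u_i=Y^*_{i,\tilde x_i-1}+\tilde v\,y^*_{i,\tilde x_i},\qquad \tilde c_i=F_i^{-1}(\tilde u_i).\tag{7}$$

Given $\tilde x_i=k$, the variable $\tilde u_i$ is uniform on $(Y^*_{i,k-1},Y^*_{ik})$, an interval of length $P(\tilde x_i=k)$. Thus $\tilde u_i$ is uniform on $(0,1)$, and $\tilde x_i=k$ when $\tilde u_i$ lies in that interval. It follows that the distribution $\theta^0$ of $\tilde{\mathbf c}$ belongs to $\Theta$ and that $E(\tilde{\mathbf c}'\tilde{\mathbf x})=\Phi(\mathbf y^*)$, by the first expression in (3).

Next take any $\theta\in\Theta$ and any ordering of $\mathscr X$. Let $\mathbf x^*(\mathbf c)$ be the first optimal solution in that ordering, and let $\mathbf y^\theta$ be its marginal vector under $\theta$. By (5) and the feasibility of $\tilde{\mathbf x}$,

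$$E_\theta(Z(\tilde{\mathbf c}))\le\Phi(\mathbf y^\theta)\le\Phi(\mathbf y^*)\le E_{\theta^0}(Z(\tilde{\mathbf c})).\tag{8}$$

So $\theta^0$ is extremal, and taking $\theta=\theta^0$ proves (6).

Finally, let the marginals be continuous and let $\theta$ be extremal. Equality holds throughout (8), so $\mathbf y^\theta$ is the unique maximizer $\mathbf y^*$, whatever the ordering. Order $\mathscr X$ once by increasing $x_i$ and once by decreasing $x_i$. The smallest and largest optimal values of $x_i$ then have the same distribution, so they are equal almost surely. This holds for every $i$, so the optimal solution is almost surely unique. □

The assumptions can be loosened without changing the argument. If the marginals have atoms, $\mathbf y^*$ need not be unique. Equality in (8) for $\theta=\theta^0$ still shows that the point $\tilde{\mathbf x}$ in (7) is almost surely optimal. Every maximizer thus gives persistence values under a suitable random rule for breaking ties.

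Finite means can also be weakened to the conditions $E(\tilde c_i^{\,+})<\infty$ for all $i$ and $Z^*>-\infty$. With the convention $0\cdot(-\infty)=0$, the functions $G_i$ and $\Phi$ are then continuous and concave with values in $[-\infty,\infty)$. Each step above remains valid, with strict concavity applied on the set where $\Phi$ is finite.

### 3.2. Extremal Distributions

The equality case of (4) identifies all extremal distributions. For continuous marginals, define the threshold rule

$$r_i(\mathbf c)=\sum_{k=1}^{\beta_i}\mathbb I\big(F_i(c_i)>Y^*_{i,k-1}\big),\qquad i\in\mathscr N.$$

This rule sets each variable from its own coefficient alone and ignores the constraints.

**Proposition 1.** *Under the MDM with continuous marginals and finite means, a distribution $\theta\in\Theta$ is extremal if and only if $\mathbf r(\tilde{\mathbf c})\in\mathscr X$ almost surely. In that case, $\mathbf x^*(\tilde{\mathbf c})=\mathbf r(\tilde{\mathbf c})$ almost surely.*

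**Proof.** See the appendix. □

**Example 1.** We revisit Example 2 of Natarajan et al. (2009). The feasible integer points are $(0,1)$, $(1,0)$, $(1,1)$, $(1,2)$, and $(2,1)$, and both marginals are uniform on $[0,1]$. Here $G_i(u)=(1-u^2)/2$, so

$$\Phi(\mathbf y)=2-\tfrac12\big(Y_{10}^2+Y_{11}^2+Y_{20}^2+Y_{21}^2\big).$$

Since $(2,2)$ is infeasible, $Y_{11}+Y_{21}\ge1$, and hence $\Phi\le 7/4$. Equality holds for the equal mixture of $(1,2)$ and $(2,1)$. Formula (7) makes $\tilde{\mathbf c}$ equal to $(\tilde v/2,\,(1+\tilde v)/2)$ or its mirror image, each with probability $1/2$. By Proposition 1, the extremal distributions are exactly those members of $\Theta$ under which the two coefficients almost surely do not both exceed $1/2$.

## 4. Conclusion

For marginals with finite means, formula (6) follows from the identity (3), the inequality (4), and the construction (7). For continuous marginals, the same three steps give the persistence values and rule out ties under every extremal distribution. The proof uses the feasible region only through its marginal vectors. It does not address the computational problem of describing $CH(\mathscr Y)$.

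## Appendix

**Proof of Proposition 1.** Fix $\theta\in\Theta$. Since $F_i$ is continuous, $F_i(\tilde c_i)$ is uniform on $(0,1)$, and $\tilde c_i=F_i^{-1}(F_i(\tilde c_i))$ almost surely. Hence

$$E_\theta\big(\tilde c_i\,\mathbb I(F_i(\tilde c_i)>u)\big)=G_i(u)\qquad\forall\,u\in[0,1].$$

By (3), $E_\theta(\tilde{\mathbf c}'\mathbf r(\tilde{\mathbf c}))=\Phi(\mathbf y^*)=Z^*$. If $\mathbf r(\tilde{\mathbf c})$ is almost surely feasible, then $E_\theta(Z(\tilde{\mathbf c}))\ge Z^*$, so $\theta$ is extremal.

Conversely, let $\theta$ be extremal. By Theorem 1, $\mathbf x^*(\tilde{\mathbf c})$ has marginal vector $\mathbf y^*$ and gives equality in (5). It therefore gives equality in each instance of (4). Put $u=Y^*_{i,k-1}$, and first suppose that $0<u<1$. With $\tau=F_i^{-1}(u)$, equality in (4) means that

$$(\tilde c_i-\tau)\,\mathbb I(x_i^*(\tilde{\mathbf c})\ge k)=(\tilde c_i-\tau)^+\quad\text{almost surely.}$$

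Since $P_\theta(\tilde c_i=\tau)=0$, the events $\{x_i^*(\tilde{\mathbf c})\ge k\}$, $\{\tilde c_i>\tau\}$, and $\{F_i(\tilde c_i)>u\}$ agree up to null sets. If $u=0$ or $u=1$, the first and third events both have probability one or both have probability zero. Summing the indicators over $k$ gives $\mathbf r(\tilde{\mathbf c})=\mathbf x^*(\tilde{\mathbf c})\in\mathscr X$ almost surely. □
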